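# Quantum channel coding: The optimal approximation ratio of the non-signaling relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which fraction of the one-shot non-signaling success probability can always be reached with shared entanglement. Our main contribution is a converse. As the number of messages grows, we construct finite-dimensional classical-quantum channels whose non-signaling success probability tends to one, while no entanglement-assisted code, with a shared state of any finite dimension, succeeds with probability above $64/(9\pi^2)+o(1)$. Together with a matching rounding procedure, this shows that the infimum of the ratio, over all finite-dimensional quantum channels and all numbers of messages, is exactly $64/(9\pi^2)\approx0.7205$. This answers a question of Oufkir and Berta [Quantum (2025)], whose ratio depends on the dimensions. We also find the limiting worst-case ratio when the two codes have proportional sizes that tend to infinity.

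## 1 Introduction

### 1.1 Motivation

The best probability $\mathrm{Succ}^{\rm EA}(\mathcal N,M)$ of sending one of $M$ messages over a quantum channel $\mathcal N$ with entanglement assistance (EA) is a supremum over shared states of unbounded dimension. Allowing non-signaling (NS) correlations gives an upper bound $\mathrm{Succ}^{\rm NS}(\mathcal N,M)$, which is a semidefinite program and is closely related to the meta-converse [3, 4, 5]. The quality of this relaxation is measured by the ratio of the two probabilities.

For classical channels and *unassisted* codes, Barman and Fawzi [2] showed that the worst-case ratio is exactly $1-1/e$. Fawzi, Seif and Szilágyi [6] obtained a dimension-dependent ratio for classical-quantum channels. Oufkir and Berta [1] considered entanglement-assisted codes and proved the ratio $1-1/e$ for measurement channels. For general channels $\mathcal N_{A\to B}$ with $\log|A|\ge e^2$, they proved
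$$
\mathrm{Succ}^{\rm EA}(\mathcal N,M)\ge\frac{\mathrm{Succ}^{\rm NS}(\mathcal N,M)}{2v\log(2ve^vM|A|^v|B|)},
$$
where $v$ counts the distinct eigenvalues of an optimal input state. They left tight bounds as an open problem.

Other comparisons reduce the number of messages. Cheng's one-shot bound [7] implies $\mathrm{Succ}^{\rm EA}(\mathcal N,M')\ge\mathrm{Succ}^{\rm NS}(\mathcal N,M)-(M'-1)/M$. Fang and Song [8] showed that, at fixed error, the logarithms of the optimal EA and NS code sizes agree up to $O(\log n)$ over $n$ channel uses.

All of these results limit the gap between EA and NS from one side. A tight answer also needs channels on which *every* entangled strategy falls short by the right amount. The example of [2] does not provide this, since its analysis covers only unassisted codes. We therefore ask:

> *How far below the non-signaling value can the best entanglement-assisted code be?*

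### 1.2 Overview of findings

Let $\pi_\lambda$ be the Marchenko–Pastur law of rate $\lambda>0$,
$$
\pi_\lambda=(1-\lambda)_+\,\delta_0+\frac{\sqrt{(4\lambda-(x-1-\lambda)^2)_+}}{2\pi x}\,dx,
$$
and set
$$
c(\lambda)=\Big(\frac1\lambda\int\sqrt x\,d\pi_\lambda\Big)^2=\Big(\frac2\pi\int_0^\pi\frac{\sin^2\phi\;d\phi}{\sqrt{1+\lambda+2\sqrt\lambda\cos\phi}}\Big)^2 .
$$
The second expression shows that $c$ is continuous, that $c(1)=64/(9\pi^2)$, and that $c(\lambda)=1-\lambda/4+O(\lambda^2)$ as $\lambda\to0$. Define
$$
\mathrm{Ratio}(M',M)=\inf_{\mathcal N}\frac{\mathrm{Succ}^{\rm EA}(\mathcal N,M')}{\mathrm{Succ}^{\rm NS}(\mathcal N,M)},
$$
where $\mathcal N$ ranges over finite-dimensional quantum channels.

**Theorem 1.** *For all integers $M,M'\ge1$, we have $\mathrm{Ratio}(M',M)\ge c(M'/M)$. If $M\to\infty$ and $M'/M\to\lambda\in(0,\infty)$, then*
$$
\mathrm{Ratio}(M',M)\longrightarrow c(\lambda).
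$$
*In particular,*
$$
\inf_{\mathcal N,M}\frac{\mathrm{Succ}^{\rm EA}(\mathcal N,M)}{\mathrm{Succ}^{\rm NS}(\mathcal N,M)}=\frac{64}{9\pi^2}.
$$
*The same statements hold when the infimum is restricted to classical-quantum channels.*

By [1, Proposition 1], the limit is unchanged if NS is replaced by the meta-converse. The theorem follows from the next two propositions.

**Classical-quantum setting – Converse.** The main work is the following upper bound.

**Proposition 2.** *For all $\lambda,\varepsilon>0$ there is $M_0$ with the following property. For all $M\ge M_0$ and $1\le M'\le\lambda M$, there is a classical-quantum channel $\mathcal N$, with $M^2$ inputs and a finite-dimensional output, such that*
$$
\mathrm{Succ}^{\rm NS}(\mathcal N,M)\ge1-\varepsilon,\qquad \mathrm{Succ}^{\rm EA}(\mathcal N,M')\le\frac M{M'}\big(\lambda c(\lambda)+\varepsilon\big).
$$

The output states of this channel are in generic position, and each occupies about a fraction $1/M$ of the output space. The constant is familiar from random ensembles. Montanaro [9] showed that the pretty good measurement identifies one of $d$ random states in dimension $d$ with probability at least $64/(9\pi^2)-o(1)$. Nayak and Yuen [10] used the Marchenko–Pastur law to show that random superdense coding has a non-vanishing error.

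These results concern particular random ensembles, whereas Proposition 2 must cover all codes. The shared state need not be maximally entangled. Different messages may also use the same input while steering Bob to non-orthogonal states. The states to be distinguished are then correlated, and their sum need not follow the Marchenko–Pastur law.

We bound the success probability by an integral of log-determinants, and we bound each log-determinant with a test operator that is linear in the channel outputs. A matrix inequality (Lemma 5) shows that sharing an input among messages does not increase the cost of the test. A fixed-point argument (Lemma 6) makes the choices for different inputs compatible. Finally, Bob's marginal does not depend on the message, and we use this to control arbitrary decoders (Lemma 7).

The Fock space computations follow the method of Lehner [11]. Related formulas for spectral edges and log-determinants with fixed matrix coefficients appear in [12, 13].

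**Quantum setting – Rounding.** The matching lower bound is the easier half, and we prove it to keep Theorem 1 self-contained.

**Proposition 3.** *For every finite-dimensional quantum channel $\mathcal N$ and all $M,M'\ge1$,*
$$
\mathrm{Succ}^{\rm EA}(\mathcal N,M')\ge c(M'/M)\,\mathrm{Succ}^{\rm NS}(\mathcal N,M).
$$

The scheme encodes with random unitaries, as in [1], and flattens the input by embezzlement [15, 16, 17]. Its analysis uses Montanaro's estimate for the pretty good measurement [9].

### 1.3 Notation

Logarithms are natural, $[n]=\{1,\dots,n\}$, and $\preceq$ is the positive semidefinite order. Scalars stand for multiples of the identity, and identity tensor factors are omitted. The operators $Z_+$, $\min(Z,\theta)$ and $\mathbf 1[Z>\theta]$ are defined by functional calculus. Throughout,
$$
p=1/M,\qquad \varphi(x)=x-1-\log x .
$$
The function $\varphi$ is nonnegative and convex, and it decreases on $(0,1]$.

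The symbol $\tau$ denotes a normalized trace, on matrices or on a tracial von Neumann algebra $\mathcal W$. For a space $\mathcal H$ of finite dimension $D$, we write $\operatorname{tr}=\operatorname{Tr}\otimes\tau$ and $\mathsf E=\mathrm{id}\otimes\tau$ on $\mathcal B(\mathcal H)\otimes\mathcal W$. Thus $\operatorname{tr}1=D$. The standard facts (F1)–(F4) that we use are stated in Appendix A.

## 2 Quantum channel coding

### 2.1 Entanglement-assisted channel coding

An EA code for $M'$ messages consists of a finite-dimensional shared state, an encoding channel for each message, and a measurement on the channel output and Bob's share. The supremum of its average success probability is $\mathrm{Succ}^{\rm EA}(\mathcal N,M')$.

For a classical-quantum channel with inputs $x\in[n]$, each encoding amounts to a measurement of Alice's share. Let $\sigma^m_x\succeq0$ be Bob's unnormalized state for message $m$ and outcome $x$. Then
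$$
\sum_x\sigma_x^m=\sigma\qquad\text{for all }m\in[M'],
$$
and we may assume $\sigma\succ0$ by restricting to its support $\mathcal H$. We call any such family $\boldsymbol\sigma$ an *assemblage*, without requiring $\operatorname{Tr}\sigma=1$. Given positive operators $W=(W_x)$ with $\tau(W_x)=p$, put
$$
\zeta_m=\sum_x\sigma_x^m\otimes W_x,\qquad
\operatorname{val}(\boldsymbol\sigma,W)=\sup\Big\{\sum_m\operatorname{tr}[\Xi_m\zeta_m]:\ \Xi_m\succeq0,\ \sum_m\Xi_m\preceq1\Big\}.
$$
If the $W_x$ are $d\times d$ matrices, the channel $\mathcal N:x\mapsto W_x/(pd)$ satisfies
$$
\mathrm{Succ}^{\rm EA}(\mathcal N,M')\le\frac M{M'}\,\sup_{\boldsymbol\sigma}\frac{\operatorname{val}(\boldsymbol\sigma,W)}{\operatorname{Tr}\sigma}.\tag{1}
$$

### 2.2 Non-signaling assisted channel coding

Let $J_{RB}$ be the unnormalized Choi matrix of $\mathcal N$. The NS success probability is [1, 5]
$$
\mathrm{Succ}^{\rm NS}(\mathcal N,M)=\max\big\{\operatorname{Tr}[\Lambda J]:\ \rho_R\text{ a state},\ 0\preceq\Lambda_{RB}\preceq\rho_R\otimes1,\ \Lambda_B=p\big\}.\tag{2}
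$$
Suppose that $(\rho,\Lambda)$ satisfies these constraints with $\Lambda_B\preceq p$ in place of equality. Then $(1-p)\Lambda+\rho\otimes(p-(1-p)\Lambda_B)$ is feasible. As in [1, Proposition 1], this gives
$$
\mathrm{Succ}^{\rm NS}(\mathcal N,M)\ge(1-p)\operatorname{Tr}[\Lambda J].\tag{3}
$$

## 3 Converse in the classical-quantum setting

We first prove the converse for a limiting channel with freely independent outputs. Section 3.5 transfers it to finite dimension.

### 3.1 The free channel

Let $\mathcal F$ be the Hilbert space whose orthonormal basis consists of the words over $[n]$, with empty word $\Omega$. Let $\ell_x$ prepend the letter $x$, so that $\sum_x\ell_x\ell_x^\dagger=1-|\Omega\rangle\langle\Omega|$. Define
$$
s_x=\ell_x+\sqrt p,\qquad W_x=s_xs_x^\dagger\preceq4 .
$$
By (F1), $\tau=\langle\Omega|\cdot|\Omega\rangle$ is a trace on the von Neumann algebra $\mathcal W$ generated by the $W_x$, and these operators are free with law $\pi_p$.

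**Proposition 4.** *For all $\lambda,\varepsilon>0$ there is $p_0>0$ such that the following holds whenever $p\le p_0$ and $M'p\le\lambda$. For every $n$, every $D$, and every assemblage on $\mathbb C^D$ with $\sigma\preceq1$,*
$$
\operatorname{val}(\boldsymbol\sigma,W)\le\lambda c(\lambda)\operatorname{Tr}\sigma+\varepsilon D .
$$

### 3.2 Two matrix lemmas

Fix $\theta_*,\delta\in(0,1)$. The first lemma is applied to all vectors that belong to one channel input. It assumes nothing about their overlaps.

**Lemma 5.** *Let $\theta_*\preceq g\preceq1$ act on $\mathcal H$. Let $e_1,\dots,e_k\in\mathcal H$ and $\theta_1,\dots,\theta_k\in[\theta_*,1]$, and put $r_j=(g-\theta_j)_+e_j$. There is an operator $\Gamma$ such that*
$$
\theta_*\preceq\Gamma\preceq g,\qquad r_jr_j^\dagger\preceq(e_j^\dagger r_j)(g-\Gamma)\quad\text{for all }j,\tag{4}
$$
$$
\operatorname{Tr}\big[\varphi(\Gamma)-\Gamma g^{-1}\varphi(g)\big]\le\sum_j\varphi(\theta_j).\tag{5}
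$$

*Proof.* Order the indices so that $\theta_1\ge\dots\ge\theta_k$. Put $\Gamma_0=g$ and
$$
S_j=(\Gamma_{j-1}-\theta_j)_+,\qquad\Gamma_j=\Gamma_{j-1}-\frac{S_je_je_j^\dagger S_j}{e_j^\dagger S_je_j},
$$
where the fraction is zero if $S_je_j=0$. Let $\Gamma=\Gamma_k$. We will use the Cauchy–Schwarz inequality in the form $Zee^\dagger Z\preceq(e^\dagger Ze)Z$ for $Z\succeq0$.

Let $E_j$ be the support of $S_j$. The subtracted term lies between $0$ and $S_j$. So $E_j$ is invariant under both $\Gamma_{j-1}$ and $\Gamma_j$, the two operators agree on $E_j^\perp$, and
$$
\theta_j\preceq\Gamma_j\preceq\Gamma_{j-1}\preceq1\quad\text{on }E_j .
$$
This gives $\theta_*\preceq\Gamma\preceq g$. It also gives $\min(\Gamma_j,\theta)=\min(\Gamma_{j-1},\theta)$ for all $\theta\le\theta_j$. By the chosen order,
$$
\Gamma_je_j=\min(\Gamma_{j-1},\theta_j)e_j=\min(g,\theta_j)e_j .
$$
Thus $(g-\Gamma_j)e_j=r_j$. Cauchy–Schwarz and $g-\Gamma_j\preceq g-\Gamma$ now prove (4).

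For (5), let $\omega(x)=\varphi(x)/x\ge0$ and $\Delta_j=\omega(\Gamma_j)-\omega(\Gamma_{j-1})$. The left side of (5) equals $\sum_j\operatorname{Tr}[\Gamma\Delta_j]$. We have
$$
\omega(1/y)=1-y+y\log y=1-y+\int_0^\infty\Big(\frac y{1+s}-1+\frac s{y+s}\Big)ds .
$$
The operator $\Gamma_j^{-1}-\Gamma_{j-1}^{-1}$ is positive and has rank at most one. For a vector $z$ in its kernel, the affine terms above contribute nothing to $z^\dagger\Delta_jz$, and the resolvent terms contribute a nonpositive amount. Hence $\Delta_j$ has at most one positive eigenvalue. This is a finite-difference form of a property of operator convex functions [14].

Therefore $Y_j=\Gamma_j^{1/2}\Delta_j\Gamma_j^{1/2}$ also has at most one positive eigenvalue. It vanishes on $E_j^\perp$, and on $E_j$ it satisfies $Y_j\preceq\varphi(\Gamma_j)\preceq\varphi(\theta_j)$. Since $0\preceq\Gamma_j^{-1/2}\Gamma\Gamma_j^{-1/2}\preceq1$, we conclude that
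$$
\operatorname{Tr}[\Gamma\Delta_j]\le\operatorname{Tr}(Y_j)_+\le\varphi(\theta_j).\qquad\square
$$

In terms of $h=-\log g$ and $K=1-g^{-1/2}\Gamma g^{-1/2}$, expanding the definition of $\varphi$ gives
$$
\operatorname{Tr}\big[\varphi(\Gamma)-\Gamma g^{-1}\varphi(g)\big]=\operatorname{Tr}\big[\varphi(1-K)+hK\big].\tag{6}
$$

Next, let $J$ be a finite set. To each $j\in J$ attach a letter $x_j\in[n]$, a vector $e_j\in\mathcal H$ and a number $\theta_j\in[\theta_*,1]$. Let $\mathcal C_x(g)$ be the set of operators $\Gamma$ satisfying (4) and (5) for the indices with $x_j=x$.

**Lemma 6.** *There are $\theta_*\preceq g\preceq1$ and $\Gamma_x\in\mathcal C_x(g)$ such that $K_x=1-g^{-1/2}\Gamma_xg^{-1/2}$ satisfies $p\sum_xK_x\preceq1-\delta$ and*
$$
-\operatorname{Tr}\log g+p\sum_x\operatorname{Tr}\varphi(1-K_x)\le\frac p{1-\delta}\sum_{j\in J}\varphi(\theta_j).\tag{7}
$$

*Proof.* Put $h_*=-\log\theta_*$. Consider the compact convex set of tuples $(h,(\Gamma_x))$ with $0\preceq h\preceq h_*$ and $\theta_*\preceq\Gamma_x\preceq1$. For such a tuple let $g=e^{-h}$ and $Z=p\sum_xK_x-(1-\delta)$. Map the tuple to the set
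$$
\Big(\operatorname*{arg\,max}_{0\preceq h'\preceq h_*}\operatorname{Tr}[h'Z]\Big)\times\prod_x\mathcal C_x(g).
$$
This set is nonempty by Lemma 5. Conditions (4) and (5) are convex in $\Gamma$ and closed in $(g,\Gamma)$, so the map has convex values and a closed graph. Kakutani's theorem gives a fixed point.

Suppose that, at the fixed point, $Z$ has a unit eigenvector $z$ with a positive eigenvalue. Maximality of $h$ forces $hz=h_*z$, that is, $gz=\theta_*z$. Then $z^\dagger K_xz=1-z^\dagger\Gamma_xz/\theta_*\le0$ for all $x$, which is a contradiction.

Hence $Z\preceq0$, and maximality gives $\operatorname{Tr}[hZ]=0$. This reads
$$
\operatorname{Tr}h=\frac p{1-\delta}\sum_x\operatorname{Tr}[hK_x].
$$
Now (7) follows from (5), (6) and $\varphi\ge0$. $\square$

### 3.3 A test operator for all decoders

Partition $J$ into sets $J_m$, one for each message.

**Lemma 7.** *Assume that $\sum_{j\in J_m}e_je_j^\dagger\preceq1$ for every $m$. There is $Q\in\mathcal B(\mathcal H)\otimes\mathcal W$ with $Q\succeq\delta$ and the following properties.*

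*(a) $\mathsf E[Q^{-1}]\preceq1$.*

*(b) $\operatorname{tr}\log Q\le\frac p{1-\delta}\sum_{j\in J}\varphi(\theta_j)$.*

*(c) Fix $m$ and an auxiliary Hilbert space $\mathcal H'$. For $j\in J_m$, let $k_j\in[0,1]$ with $\sum_jk_j\le D$. Let $\eta_j\in\mathcal F\otimes\mathcal H'$ be unit vectors such that those with the same letter are orthogonal. Then the vector*
$$
\psi=\sum_{j\in J_m}\sqrt{pk_j}\;e_j\otimes s_{x_j}\eta_j
$$
*satisfies*
$$
\langle\psi,Q^{-1}\psi\rangle\le p\sum_{j\in J_m}k_j\theta_j\|e_j\|^2+Cp^{4/3}D,
$$
*where $C$ depends only on $\theta_*$ and $\delta$.*

There are at most $\lambda/p$ messages, so the errors in (c) add up to $O(p^{1/3}D)$.

*Proof.* **A sum-of-squares identity.** Let $H_0$ be Hermitian, $H_x\succeq0$ and $\gamma\succ0$, all acting on $\mathcal H$. Set
$$
G_x=(\gamma^{-1}+H_x)^{-1},\qquad\Sigma_x(\gamma)=\gamma^{-1}-\gamma^{-1}G_x\gamma^{-1},\qquad L_x=G_x^{-1/2}\otimes s_x^\dagger-\sqrt p\,G_x^{1/2}\gamma^{-1}.
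$$
Expanding gives $L_x^\dagger L_x=H_x\otimes W_x+\gamma^{-1}\otimes\ell_x\ell_x^\dagger-p\Sigma_x(\gamma)$. Therefore
$$
H_0+\sum_xH_x\otimes W_x=\sum_xL_x^\dagger L_x+\gamma^{-1}\otimes|\Omega\rangle\langle\Omega|+\Big(H_0+p\sum_x\Sigma_x(\gamma)-\gamma^{-1}\Big).\tag{8}
$$

**Construction and proof of (a) and (b).** Take $g,\Gamma_x,K_x$ from Lemma 6, so that $0\preceq K_x\prec1$. Define
$$
Q[K]=1-p\sum_xK_x+\sum_xK_x(1-K_x)^{-1}\otimes W_x,\qquad Q=g^{-1/2}Q[K]g^{-1/2}.
$$
Both operators are at least $\delta$. Apply (8) to $Q[K]$ with $\gamma=1$. The last bracket vanishes, and $L_x=(1-K_x)^{-1/2}(\ell_x^\dagger+\sqrt pK_x)$. For $z\in\mathcal H$, put
$$
\Psi z=\sum_{k\ge0}(-\sqrt p)^k\sum_{x_1,\dots,x_k}K_{x_1}\cdots K_{x_k}z\otimes|x_1\cdots x_k\rangle .
$$
The series converges because $p\sum_xK_x^2\preceq1-\delta$. It satisfies $L_x\Psi z=0$, so (8) yields $Q[K]^{-1}(z\otimes\Omega)=\Psi z$. Using $s_x^\dagger\Psi=\sqrt p(1-K_x)\Psi$ and $\langle\Omega|s_x=\sqrt p\langle\Omega|$, we obtain
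$$
\mathsf E\big[Q[K]^{-1}\big]=1,\qquad\mathsf E\big[W_xQ[K]^{-1}\big]=p(1-K_x).
$$
In particular $\mathsf E[Q^{-1}]=g$, which proves (a).

The same identities hold with $K$ replaced by $sK$ for $s\in[0,1]$. Hence
$$
\frac d{ds}\operatorname{tr}\log Q[sK]=p\sum_x\operatorname{Tr}\big[K_x(1-sK_x)^{-1}-K_x\big].
$$
Integration gives $\operatorname{tr}\log Q[K]=p\sum_x\operatorname{Tr}\varphi(1-K_x)$. Now (b) follows from (F4) and (7).

**A second choice of $\gamma$.** For (c), write $Q=H_0+\sum_xH_x\otimes W_x$. With $\Sigma_x=\Sigma_x(g)$, we have
$$
H_x=\Gamma_x^{-1}-g^{-1},\qquad\Sigma_x=g^{-1/2}K_xg^{-1/2},\qquad H_0=g^{-1}-p\sum_x\Sigma_x\succeq\delta .
$$
Let $f=Q^{-1}\psi$, and let $\varrho$ be the marginal of $|f\rangle\langle f|$ on $\mathcal H$. The assumption on the $e_j$ gives $\|\psi\|^2\le4p\sum_jk_j\le4pD$. Thus $\operatorname{Tr}\varrho\le4pD/\delta^2$.

Consider the positive map $\mathcal L(Z)=p\sum_xg\Sigma_xZ\Sigma_xg$. Since $p\sum_xK_x^2\preceq1-\delta$, it satisfies $\operatorname{Tr}[g^{-1}\mathcal L(Z)]\le(1-\delta)\operatorname{Tr}[g^{-1}Z]$ for $Z\succeq0$. We may therefore define
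$$
\Delta=p^{-2/3}\sum_{k\ge0}\mathcal L^k(\varrho),\qquad\gamma=g+\Delta .
$$
These operators satisfy
$$
\mathcal L(\Delta)\preceq\Delta,\qquad\varrho\preceq p^{2/3}\gamma,\qquad\operatorname{Tr}\Delta\le\frac{4p^{1/3}D}{\theta_*\delta^3}.\tag{9}
$$

We claim that the last bracket in (8) is positive semidefinite for this $\gamma$. If $H_x$ is invertible, then $\Sigma_x(\gamma)=(\gamma+H_x^{-1})^{-1}=(\Sigma_x^{-1}+\Delta)^{-1}$. Completing a square then gives, for all $z,\xi\in\mathcal H$,
$$
z^\dagger\Sigma_x(\gamma)z\ge2\operatorname{Re}z^\dagger\Sigma_x\xi-\xi^\dagger(\Sigma_x+\Sigma_x\Delta\Sigma_x)\xi .
$$
By continuity, this holds for every $H_x\succeq0$. Multiply by $p$, sum over $x$, and add the inequality $z^\dagger H_0z\ge2\operatorname{Re}z^\dagger H_0\xi-\xi^\dagger H_0\xi$. With $\xi=g\gamma^{-1}z$, the result is
$$
z^\dagger\Big(H_0+p\sum_x\Sigma_x(\gamma)\Big)z\ge2z^\dagger\gamma^{-1}z-z^\dagger\gamma^{-1}\big(g+\mathcal L(\Delta)\big)\gamma^{-1}z\ge z^\dagger\gamma^{-1}z .
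$$
This proves the claim. From now on $G_x$ and $L_x$ refer to this $\gamma$, so that $\sum_xL_x^\dagger L_x\preceq Q$.

**Proof of (c).** All sums run over $j\in J_m$. Put
$$
X=\langle\psi,Q^{-1}\psi\rangle=\langle f,\psi\rangle=\langle f,Qf\rangle,\qquad Y=p\sum_jk_j\,e_j^\dagger G_{x_j}e_j .
$$
Since $s_x^\dagger=G_x^{1/2}L_x+\sqrt p\,G_x\gamma^{-1}$, we have
$$
X=\sum_j\sqrt{pk_j}\,\big\langle L_{x_j}f,\,G_{x_j}^{1/2}e_j\otimes\eta_j\big\rangle+p\sum_j\sqrt{k_j}\,\big\langle f,\,\gamma^{-1}G_{x_j}e_j\otimes\eta_j\big\rangle .
$$
Group the first sum by letters. By Cauchy–Schwarz and the orthogonality of the $\eta_j$, its modulus is at most $\sqrt{XY}\le(X+Y)/2$. In the second sum, (9) and $G_x\gamma^{-1}G_x\preceq G_x\preceq\gamma$ bound the squared modulus of the $j$-th inner product by $p^{2/3}e_j^\dagger\gamma e_j$. Using $\sum_jk_j\le D$ and $\sum_je_j^\dagger\gamma e_j\le\operatorname{Tr}\gamma$, we get
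$$
X\le Y+2p^{4/3}\sqrt{D\operatorname{Tr}\gamma}.\tag{10}
$$

It remains to bound $Y$. Fix $j$ and let $x=x_j$. Put $\Gamma^\circ=g-r_jr_j^\dagger/(e_j^\dagger r_j)$, or $\Gamma^\circ=g$ if $r_j=0$. By (4), $\Gamma_x\preceq\Gamma^\circ\preceq g$. Hence $H^\circ=(\Gamma^\circ)^{-1}-g^{-1}$ satisfies $0\preceq H^\circ\preceq H_x$. Let
$$
z_j=\Gamma^\circ e_j=\min(g,\theta_j)e_j,\qquad y_j=g^{-1}z_j,
$$
so that $e_j=y_j+H^\circ z_j$. Then
$$
\begin{aligned}
e_j^\dagger G_xe_j&\le\max_z\big\{2\operatorname{Re}z^\dagger(y_j+H^\circ z_j)-z^\dagger(\gamma^{-1}+H^\circ)z\big\}\\
&\le y_j^\dagger\gamma y_j+z_j^\dagger H^\circ z_j\\
&=e_j^\dagger z_j+y_j^\dagger\Delta y_j\ \le\ \theta_j\|e_j\|^2+y_j^\dagger\Delta y_j .
\end{aligned}
$$
Finally, $y_j=\int_0^{\theta_j}R_\theta e_j\,d\theta$ with $R_\theta=g^{-1}\mathbf 1[g>\theta]$. Cauchy–Schwarz and $\sum_je_je_j^\dagger\preceq1$ give
$$
\sum_jy_j^\dagger\Delta y_j\le\int_0^1\sum_je_j^\dagger R_\theta\Delta R_\theta e_j\,d\theta\le\frac{\operatorname{Tr}\Delta}{\theta_*^2}.
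$$
Since $k_j\le1$, it follows that $Y\le p\sum_jk_j\theta_j\|e_j\|^2+p\operatorname{Tr}\Delta/\theta_*^2$. Together with (9) and (10), this proves (c). $\square$

### 3.4 Converse for the free channel

*Proof of Proposition 4.* Let $d\nu(t)=dt/(2\pi\sqrt t)$, so that $\sqrt x=\int_0^\infty\log(1+x/t)\,d\nu(t)$. Take the functions $\alpha,\beta$ and the constants $a_1,a_2,b_1,b_2,a,b$ from Lemma 9 in Appendix B. They depend only on $\lambda$. Put $u=1/(4b^2)$.

Fix a decoder $(\Xi_m)$, and let
$$
P=\sum_m\operatorname{tr}[\Xi_m\zeta_m],\qquad T=\sum_m\zeta_m\Xi_m\zeta_m .
$$
Since $\zeta_m\preceq4$ and $\operatorname{tr}\zeta_m\le pD$, we have $P\le\lambda D$ and $\operatorname{tr}T\le4\lambda D$. The row $(\Xi_m^{1/2})_m$ is a contraction, and the row $(\zeta_m\Xi_m^{1/2})_m$ has trace norm $\operatorname{tr}\sqrt T$. Hölder's inequality gives
$$
\sqrt u\,P\le\operatorname{tr}\sqrt{uT}=\int_0^\infty\operatorname{tr}\log(1+uT/t)\,d\nu(t).\tag{11}
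$$

**Schmidt decomposition of the decoder.** Let $\mathcal H'$ be a copy of $\mathcal H$ and let $w=\sum_i|i\rangle\otimes\Omega\otimes|i\rangle$, so that $\operatorname{tr}Z=\langle w,Zw\rangle$. Put $A_x^m=\sigma^{-1/2}\sigma_x^m\sigma^{-1/2}$. For each pair $(m,x)$, take a Schmidt decomposition between $\mathcal H$ and $\mathcal F\otimes\mathcal H'$:
$$
\big((A^m_x)^{1/2}\sigma^{1/2}\otimes s_x^\dagger\big)\,\Xi_m^{1/2}w=\sum_{j\in J_m:\,x_j=x}\sqrt{pk_j}\;o_j\otimes\eta_j,\qquad k_j>0 .
$$
This defines the index sets $J_m$ and the letters $x_j$. With $v_j=(A^m_{x_j})^{1/2}o_j$, we have
$$
\zeta_m\Xi_m^{1/2}w=\sum_{j\in J_m}\sqrt{pk_j}\;\sigma^{1/2}v_j\otimes s_{x_j}\eta_j,\qquad\sum_{j\in J_m}v_jv_j^\dagger\preceq\sum_xA^m_x=1,\qquad p\sum_{j\in J}k_j=P .
$$
Moreover,
$$
pk_j=\operatorname{tr}\big[\Xi_m\,(\sigma^{1/2}v_jv_j^\dagger\sigma^{1/2}\otimes W_{x_j})\big]\le p\|v_j\|^2 .
$$
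Hence $k_j\le1$ and $\sum_{j\in J_m}k_j\le D$.

**Bound at a fixed $t$.** Let $0<t_0\le t\le t_1$, and put
$$
g_0=\alpha(t\sigma^{-2})\preceq1,\qquad e_j=(g_0\sigma)^{1/2}v_j,\qquad\theta_j=\beta\big(t/(uk_j)^2\big),\qquad\theta_*=\beta(t_0/u^2).
$$
Since $\beta$ is increasing, $\theta_j\in[\theta_*,1]$. Let $Q$ be given by Lemma 7, and put $G=g_0^{1/2}Q^{-1}g_0^{1/2}$. Apply $\log Z\preceq Z-1$ to $Z=G^{1/2}(1+uT/t)G^{1/2}$. By (F4) and Lemma 7(a),
$$
\operatorname{tr}\log(1+uT/t)\le\operatorname{Tr}\varphi(g_0)+\operatorname{tr}\log Q+\frac ut\operatorname{tr}[GT].
$$
Here $\operatorname{tr}[GT]=\sum_m\langle\psi_m,Q^{-1}\psi_m\rangle$, where $\psi_m=g_0^{1/2}\zeta_m\Xi_m^{1/2}w$ has the form required in Lemma 7(c). Thus
$$
\operatorname{tr}\log(1+uT/t)\le\operatorname{Tr}\varphi(g_0)+\frac p{1-\delta}\sum_j\varphi(\theta_j)+p\sum_j\frac{uk_j\theta_j}t\,v_j^\dagger\sigma g_0v_j+\frac{Cu\lambda}{t_0}p^{1/3}D.\tag{12}
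$$

**Integration.** The first three terms on the right of (12) are nonnegative for all $t>0$. We integrate them against $\nu$ over $(0,\infty)$, using Lemma 9 in an eigenbasis of $\sigma$. The first two integrals equal $a_1\operatorname{Tr}\sigma$ and $b_1uP/(1-\delta)$. The third is at most
$$
p\sum_jv_j^\dagger(a_2\sigma+b_2uk_j)v_j\le\lambda a_2\operatorname{Tr}\sigma+b_2uP .
$$
Outside $[t_0,t_1]$ we use Jensen's inequality, $\operatorname{tr}\log(1+uT/t)\le D\log(1+4u\lambda/t)$. This bound is $\nu$-integrable.

Given $\varepsilon'>0$, first choose $t_0,t_1$ so that the tails contribute at most $\varepsilon'D$. Then choose $\delta$ so that $\delta b_1u\lambda/(1-\delta)\le\varepsilon'$. Finally, choose $p_0$ so that the last term of (12) integrates to at most $\varepsilon'D$ over $[t_0,t_1]$. These choices depend only on $\lambda$ and $\varepsilon'$. From (11) we obtain
$$
\sqrt u\,P\le a\operatorname{Tr}\sigma+buP+3\varepsilon'D .
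$$
Since $\sqrt u-bu=1/(4b)$ and $4ab\le\lambda c(\lambda)$, the proposition follows with $\varepsilon'=\varepsilon/(12b)$. $\square$

### 3.5 Application: finite-dimensional channels

The shared state may be much larger than the channel output. The passage to matrices therefore has to be uniform in $D$.

*Proof of Proposition 2.* Fix $M$ and $M'\le\lambda M$, and let $n=M^2$ and $\kappa=(1+\sqrt p)^2$.

**The channel.** Average the quantile function of $\pi_p$ over $d$ equal intervals, and form the diagonal matrix with these entries. By (F2), there are unitary conjugates $W^{(d)}_1,\dots,W^{(d)}_n$ of this matrix whose joint moments converge to those of $W_1,\dots,W_n$ as $d\to\infty$. They satisfy $0\preceq W_x^{(d)}\preceq\kappa\le4$ and $\tau(W_x^{(d)})=p$. Let $\mathcal N_d$ be the channel $x\mapsto W^{(d)}_x/(pd)$.

**The non-signaling value.** Put
$$
S=\frac1{np}\sum_xW_x^{(d)},\qquad Z=\max(S,\kappa)^{-1/2},\qquad\Lambda=\frac1n\sum_x|x\rangle\langle x|\otimes ZW_x^{(d)}Z .
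$$
Then $0\preceq\Lambda\preceq1/n$ and $\Lambda_B=pZSZ\preceq p$, so (3) applies with the maximally mixed $\rho$. By (F3), the limiting law of $S$ is supported in $[0,\kappa]$. Hence $\tau\big((Z-\kappa^{-1/2})^2\big)\to0$. Since $\tau(W_x^2)=p+p^2$, we get
$$
\liminf_{d\to\infty}\mathrm{Succ}^{\rm NS}(\mathcal N_d,M)\ge\frac{(1-p)(1+p)}{(1+\sqrt p)^2}.\tag{13}
$$

**Reduction to well-conditioned states.** For an integer $N\ge1$, let $V_N(\cdot)$ be the supremum of $\operatorname{val}(\boldsymbol\sigma,\cdot)/\operatorname{Tr}\sigma$ over assemblages of any dimension with $4^{-N}\preceq\sigma\preceq1$. We claim that every assemblage satisfies
$$
\operatorname{val}(\boldsymbol\sigma,W^{(d)})\le\Big(V_N(W^{(d)})+\frac{8\sqrt\lambda}N\Big)\operatorname{Tr}\sigma.\tag{14}
$$

Let $\Pi_l=\mathbf 1[4^{l-1}<\sigma\le4^l]$ and $\Pi_{<k}=\sum_{l<k}\Pi_l$. From $\zeta_m\preceq4\sigma$ we get $\zeta_m\Pi_{<k}\zeta_m\preceq4^k\zeta_m$. Also $\sum_m\Xi_m^2\preceq1$ for every decoder. Cauchy–Schwarz gives
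$$
\Big|\sum_m\operatorname{tr}[\Xi_m\Pi_l\zeta_m\Pi_{<k}]\Big|\le\sqrt{\operatorname{Tr}\Pi_l}\,\sqrt{4^k\lambda\operatorname{Tr}[\Pi_l\sigma]}\le2\sqrt\lambda\;2^{k-l}\operatorname{Tr}[\Pi_l\sigma].
$$
Cut the integers into intervals of length $N$ with a uniformly random offset, and let $k(l)$ be the first element of the interval containing $l$. Pinching $\zeta_m$ to the corresponding blocks of $\mathcal H$ removes $\sum_l\Pi_l\zeta_m\Pi_{<k(l)}$ and its adjoint. The average of $2^{k(l)-l}$ is at most $2/N$. So for some offset, pinching changes the objective by at most $8\sqrt\lambda\operatorname{Tr}\sigma/N$. After rescaling, each remaining block is an assemblage with $4^{-N}\preceq\sigma\preceq1$. This proves (14).

**Reduction to the free channel.** We next show that
$$
\limsup_{d\to\infty}V_N(W^{(d)})\le V_N(W).\tag{15}
$$
Take a sequence of dimensions $d$, assemblages and decoders that attains the left side. We use the normalized traces $\operatorname{tr}/D$, where $D$ may depend on $d$. All $\zeta_m$ and $\Xi_m$ have norm at most $4$. Along a subsequence their joint moments converge, and so does $\operatorname{Tr}\sigma/D\in[4^{-N},1]$.

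By the GNS construction, the limiting moments belong to positive elements $\zeta_m^\infty,\Xi_m^\infty$ of a tracial von Neumann algebra, with $\sum_m\Xi_m^\infty\preceq1$. Replace each $\Xi_m^\infty$ by its conditional expectation onto the algebra generated by the $\zeta^\infty_m$. This does not change the objective. Now apply Kaplansky's density theorem to the column $((\Xi_m^\infty)^{1/2})_m$. For any $\eta>0$, it gives noncommutative polynomials $q_m$ such that the operators $q_m^\dagger q_m$, evaluated at $\zeta^\infty$, form a decoder whose objective is within $\eta$ of the limit.

Use the same sequence of assemblages with the free outputs $W$. A moment of degree $k$ of the resulting operators $\zeta_m$ is a sum of $n^k$ moments of $W$, with coefficients of modulus at most one. So these operators also converge in moments to $\zeta^\infty$. Evaluate the $q_m$ on them, and take the decoder
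$$
Yq_m^\dagger q_mY,\qquad Y=\max\Big(1,\sum_mq_m^\dagger q_m\Big)^{-1/2}.
$$
By polynomial approximation on a bounded interval, its objective converges to the value at $\zeta^\infty$, where $Y=1$. Letting $\eta\to0$ proves (15).

**Choice of parameters.** Take $N$ with $8\sqrt\lambda/N\le\varepsilon/3$. Apply Proposition 4 with error $4^{-N}\varepsilon/3$. For all $M\ge M_0(\lambda,\varepsilon)$, it gives $V_N(W)\le\lambda c(\lambda)+\varepsilon/3$. Increase $M_0$ so that the right side of (13) exceeds $1-\varepsilon$. By (1), (14) and (15), the channel $\mathcal N_d$ has both required properties when $d$ is large enough. $\square$

## 4 Approximation algorithm in the quantum setting

*Proof of Proposition 3.* Let $(\rho,\Lambda)$ be feasible for (2), and put $\lambda=M'p$. We show that $\mathrm{Succ}^{\rm EA}(\mathcal N,M')\ge c(\lambda)\operatorname{Tr}[\Lambda J]$. By mixing in an arbitrarily small amount of a feasible pair $(\rho',p\rho'\otimes1)$, we may assume that the eigenvalues $\rho_i$ of $\rho$ are positive and rational.

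Let $O=\rho^{-1/2}\Lambda\rho^{-1/2}$, and let $|\phi\rangle=\sum_i\sqrt{\rho_i}\,|i\rangle_R|\bar i\rangle_A$ be the canonical purification of $\rho$. Then
$$
0\preceq O\preceq1,\qquad\operatorname{Tr}_R[\rho O]=p,\qquad\operatorname{Tr}[O\,\mathcal N(\phi)]=\operatorname{Tr}[\Lambda J].
$$

**Flattening.** Choose $S=\bigoplus_iS_i$ with $|S_i|=\rho_i|S|$. For an integer $L$, let
$$
C=\bigoplus_{\mathbf j\in[L]^{|R|}}C_{\mathbf j},\qquad C_{\mathbf j}=\bigotimes_iS_i^{\otimes j_i}.
$$
Define $C^+\supset C$ in the same way with $L+1$ in place of $L$. Let $V:SC\to RC^+$ be the isometry that identifies $S_i\otimes C_{\mathbf j}$ with $|i\rangle\otimes C_{\mathbf j+\mathbf e_i}$. Let $V'$ be its copy on primed systems, with output $|\bar i\rangle_A$.

Let $\chi$ be the uniform superposition of the maximally entangled states on the spaces $C_{\mathbf j}C'_{\mathbf j}$, and let $\Phi$ be maximally entangled on $SS'$. Then $(V\otimes V')(\Phi\otimes\chi)$ has overlap $1-1/L$ with $\phi\otimes\chi$.

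Put $F=CB$ and $O'=V^\dagger OV$, an operator on $SF$. The operator $V^\dagger|i\rangle\langle i'|V$ is the projector onto $S_i$ if $i=i'$, and it is off-diagonal in $S$ otherwise. Hence
$$
0\preceq O'\preceq1,\qquad\frac1{|S|}\operatorname{Tr}_SO'=p .
$$
Let $\omega_{SF}$ be Bob's state when Alice applies $V'$ to her part of $\Phi\otimes\chi$ and sends $A$ through the channel. By the overlap above, $\operatorname{Tr}[\omega O']\to\operatorname{Tr}[\Lambda J]$ as $L\to\infty$.

For an integer $N$, consider the following scheme.

- **Shared entanglement and classical randomness.** Alice and Bob share $\Phi\otimes\chi$ and a maximally entangled state of rank $N$. They also share independent Haar unitaries $U_1,\dots,U_{M'}$ on $\mathbb C^N\otimes S$. These can be fixed at the end by averaging.
- **Encoding.** For message $m$, Alice applies $U_m^\top$ and then $V'$.
- **Transmission.** She sends $A$. Bob's state is $\omega_m/N$, where $\omega_m=U_m(1_N\otimes\omega)U_m^\dagger$.
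- **Decoding.** Bob forms the projectors
$$
P_m=U_m\Big(\sum_{l=1}^N|l\rangle\langle l|\otimes\mathbf 1[O'\ge l/N]\Big)U_m^\dagger .
$$
With $T=\sum_mP_m$, $\eta>0$ and $Y=(T+\eta)^{-1/2}$, he uses the measurement operators $\Xi_m=YP_mY$.

**Analysis of the scheme.** Message $m$ is decoded correctly with probability $|S||F|\,\tau(\omega_m\Xi_m)$. View $P_m$ and $\omega_m$ as matrices indexed by a basis of $F$, and apply (F2) to their entries. As $N\to\infty$, the expected success probability converges to the same expression in a limit model.

In this model, $\omega_m$ and $P_m$ lie in $\mathcal A_m\otimes\mathcal B(F)$, where the $\mathcal A_m$ are free copies of $L^\infty[0,1]\otimes\mathcal B(S)$. They are copies of $\omega$ and of the function $y\mapsto\mathbf 1[O'\ge y]$. This function integrates to $O'$, so
$$
(\tau\otimes\mathrm{id}_F)(P_m)=p,\qquad|S||F|\,\tau(\omega_mP_m)=\operatorname{Tr}[\omega O'] .
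$$

By Lemma 8, the $P_m$ are free projectors of trace $p$. The same lemma shows that the conditional expectation of $\omega_m$ onto their algebra is at least $p^{-1}\tau(\omega_mP_m)P_m$. The limiting success probability is therefore at least $\operatorname{Tr}[\omega O']$ times
$$
\frac{\tau\big((P_mYP_m)^2\big)}p\ge\Big(\frac{\tau(P_mY)}p\Big)^2=\Big(\frac{\tau(TY)}\lambda\Big)^2 .
$$
Here we used Cauchy–Schwarz and the symmetry between the messages. As $\eta\to0$, the right side tends to $(\tau(\sqrt T)/\lambda)^2$.

The law of $T$ is the same for all free projectors of trace $p$. So we may take $P_m$ to be the support of $W_m$, where $W_1,\dots,W_{M'}$ are free with law $\pi_p$. By Lemma 8 with $F$ trivial, $T$ is then the conditional expectation of $\sum_mW_m$. By (F3), this sum has law $\pi_\lambda$. Jensen's inequality gives $\tau(\sqrt T)\ge\int\sqrt x\,d\pi_\lambda$. Letting $L\to\infty$ finishes the proof. $\square$

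*Proof of Theorem 1.* The lower bound is Proposition 3. Suppose that $M\to\infty$ and $M'/M\to\lambda$. For every $\lambda'>\lambda$ and $\varepsilon\in(0,1)$, the classical-quantum channels of Proposition 2 give
$$
\limsup\mathrm{Ratio}(M',M)\le\frac{\lambda'c(\lambda')+\varepsilon}{\lambda(1-\varepsilon)} .
$$
Let $\varepsilon\to0$ and $\lambda'\to\lambda$, and use the continuity of $c$. $\square$

## 5 Conclusion

The worst-case ratio between the entanglement-assisted and the non-signaling success probability is $64/(9\pi^2)$. The constant plays the role that $1-1/e$ plays for unassisted classical coding: no rounding of the non-signaling program can guarantee more on all quantum channels.

Several questions remain open. Our converse is tight only as the number of messages grows, so the exact ratio for fixed $M$ is undetermined. The hard channels have non-commuting outputs, and we do not know whether the constant is also optimal for classical or measurement channels. Finally, we give no explicit bound on the output dimension in Proposition 2 or on the entanglement used in Proposition 3.

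## Appendix A: Technical statements

Subalgebras are *free* if every product of trace-zero elements, with neighbouring factors from different subalgebras, has trace zero. We use the following standard facts [18, 19, 20].

- **(F1)** The vacuum state is a faithful normal trace on the von Neumann algebra generated by the operators $(\ell_x+\sqrt p)(\ell_x+\sqrt p)^\dagger$. These operators are free, and each has law $\pi_p$.
- **(F2)** (Voiculescu.) Take finitely many finite families of deterministic matrices of growing size, uniformly bounded in norm, such that each family converges in $*$-moments. Conjugate the families by independent Haar unitaries. Their joint moments then converge, in probability and in expectation, to those of free families.
- **(F3)** A sum of $k$ free elements of law $\pi_p$ has law $\pi_{kp}$. For $t>0$, the function $\mathsf m(t)=\int(t+x)^{-1}d\pi_\lambda$ satisfies $1/\mathsf m=t+\lambda/(1+\mathsf m)$.
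- **(F4)** (Fuglede–Kadison.) For positive invertible $Y,Z$ in a tracial von Neumann algebra, $\operatorname{tr}\log(Y^{1/2}ZY^{1/2})=\operatorname{tr}\log Y+\operatorname{tr}\log Z$.

**Lemma 8.** *Let $\mathcal A_1,\dots,\mathcal A_k$ be free subalgebras of a tracial von Neumann algebra, and let $F$ be finite-dimensional. Let $P_m\in\mathcal A_m\otimes\mathcal B(F)$ be projectors with $(\tau\otimes\mathrm{id}_F)(P_m)=p$. Then the $P_m$ are free for the normalized trace. Moreover, the conditional expectation of $Z\in\mathcal A_m\otimes\mathcal B(F)$ onto the algebra generated by $P_1,\dots,P_k$ is the orthogonal projection of $Z$ onto $\operatorname{span}\{P_m,1-P_m\}$.*

*Proof.* Let $\mathsf E_F=\tau\otimes\mathrm{id}_F$. By freeness of the matrix entries, $\mathsf E_F$ vanishes on alternating products of elements that are centered for $\mathsf E_F$. In particular, it vanishes on nonempty alternating words in the $P_l-p$. This proves the first claim.

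Together with $1$, these words span all polynomials in the $P_l$. It therefore suffices to show that if $Z$ is orthogonal to $1$ and $P_m$, then it is orthogonal to every word $q$ containing an index other than $m$. By cyclicity, $\tau(Zq)=\tau(Z'q')$, where $Z'\in\mathcal A_m\otimes\mathcal B(F)$ and $q'$ is a nonempty alternating word that neither starts nor ends with the index $m$. Split $Z'$ into $\mathsf E_FZ'$ and its centered part. Both contribute zero. $\square$

## Appendix B: Marchenko–Pastur integrals

Let $X$ have law $\pi_\lambda$. Let $Y$ be independent of $X$, with law $\lambda^{-1}\pi_\lambda+(1-\lambda^{-1})\delta_0$, which is a probability measure for every $\lambda>0$. Define
$$
\alpha(t)=\mathbb E\frac t{t+X},\qquad\beta(t)=\mathbb E\frac t{t+Y}.
$$
Both functions are increasing, with values in $(0,1)$. Recall that $d\nu(t)=dt/(2\pi\sqrt t)$.

**Lemma 9.** *There are finite constants $a_1,a_2,b_1,b_2\ge0$ such that, for all $y,z>0$,*
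$$
\int\varphi\big(\alpha(t/y^2)\big)d\nu=a_1y,\qquad\int\varphi\big(\beta(t/z^2)\big)d\nu=b_1z,\qquad\int\frac{yz}t\,\alpha(t/y^2)\beta(t/z^2)\,d\nu\le a_2y+b_2z .
$$
*The numbers $a=a_1+\lambda a_2$ and $b=b_1+b_2$ satisfy $b>0$ and $4ab\le\lambda c(\lambda)$.*

*Proof.* The definition of $Y$ and (F3) give $1-\alpha=\lambda(1-\beta)=\lambda\alpha\beta/t$. These relations imply the following form of the Verdú–Shamai formula [21]:
$$
\mathbb E\log(1+X/t)=\varphi(\alpha)+\lambda\varphi(\beta)+\lambda\alpha\beta/t.\tag{16}
$$
Indeed, the partial derivatives of the right side in $\alpha$ and $\beta$ vanish. Both sides therefore have $t$-derivative $-(1-\alpha)/t$, and both tend to zero as $t\to\infty$.

Set $a_1=\int\varphi(\alpha)\,d\nu$ and $b_1=\int\varphi(\beta)\,d\nu>0$. These are finite by (16), and the first two identities follow by rescaling $t$. The third integral equals
$$
\mathbb E\,\frac{yz}{2(y\sqrt X+z\sqrt Y)}\le\mathbb E\,\frac{y\sqrt Y+z\sqrt X}{2(\sqrt X+\sqrt Y)^2}=:a_2y+b_2z .
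$$
The inequality follows from $y^2+z^2\ge2yz$. The denominators are positive almost surely, because at least one of $X,Y$ has no atom at zero.

Equality holds at $y=z=1$, so $a_2+b_2=\int(\alpha\beta/t)\,d\nu$. Integrating (16) now gives $a+\lambda b=\mathbb E\sqrt X=\lambda\sqrt{c(\lambda)}$. Hence $4ab\le(a+\lambda b)^2/\lambda=\lambda c(\lambda)$. $\square$
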